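# Adaptive Spectral Estimation for Nonstationary Gaussian Processes: Oracle Bounds and a Threshold at Spread One

Claude

*Autonomous unpublished manuscript*

**Abstract**—The time-dependent spectrum of a nonstationary process is commonly estimated by weighting the ambiguity function of one realization with a kernel. The kernel of least mean-square error (MSE) depends on the unknown spectrum. We study when this oracle can be imitated, for arbitrary circularly symmetric complex Gaussian processes of length $N$. A kernel has spread at most $\sigma$ if it is supported on at most $\sigma N$ time-frequency lags, in any arrangement. For spreads up to $c/\ln N$, an estimator of complexity $O(N^2\ln^2N)$ attains the oracle MSE within a factor $O(\ln N)$, apart from an additive term governed by the largest eigenvalue of the correlation matrix. The factor $\ln N$ is unavoidable. For every fixed $\sigma<1$, a second, computationally unrestricted estimator is uniformly consistent over all processes whose normalized oracle MSE is $o((\ln N)^{-100})$. At $\sigma=1$ this fails: for $N=d(d+1)$, there is a family with normalized oracle MSE $O(N^{-1/2})$ on which every estimator has worst-case normalized MSE at least $1/2-o(1)$. The proofs exploit the Fourier duality between the signal power and the noise power of the ambiguity function.

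## I. Introduction

Quadratic, time-frequency (TF) shift-covariant estimators of a time-dependent spectrum multiply the ambiguity function (AF) of the observed signal by a kernel and apply a Fourier transform. Their accuracy depends on how well the kernel fits the expected ambiguity function (EAF) of the process. With only one realization available, finding such a kernel is a central part of the problem.

Sayeed and Jones [2] derived the MSE-optimal kernel, which requires the full second-order statistics. Kozek and Riedel [3] regarded it as a theoretical construction for that reason. They designed a minimum variance unbiased estimator that needs only the EAF support, and they argued by counting parameters that spread one should be a threshold for reliable estimation. Jung, Tauböck, and Hlawatsch [1] added a compressed sensing stage and derived MSE bounds for the discrete Rihaczek spectrum (RS). In their work, the support is a rectangle supplied by the user.

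Data-driven kernels have also been proposed. Hindberg and Olhede [4] threshold the AF, with variances estimated by medians over prescribed regions, and Olhede [5] develops AF shrinkage. The natural guarantee for such a method is an oracle inequality in the sense of Donoho and Johnstone [6]. We know of no earlier one that holds uniformly over nonstationary Gaussian processes. The obstacle is that the noise in the AF is generated by the process itself. Its variance is unknown and can vary between lags by powers of $N$, and there is no second realization from which to measure it.

We work in the discrete, periodic, circularly symmetric Gaussian setting of [1], with no assumption on the correlation matrix. Spread is measured by the number of lags in the support of a kernel, whatever its shape. We obtain three results.

1. An FFT-based iteration competes with every kernel of spread at most $c/\ln N$. It loses a factor $O(\ln N)$, which is optimal, and an additive $O(t^2\ln^2N)$, where $t$ is the largest eigenvalue of the correlation matrix.
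2. For each fixed $\sigma<1/2$, a computationally unrestricted estimator satisfies such a bound with polylogarithmic losses. For each fixed $\sigma<1$, it does so with a further term that is $o(1)$ in normalized MSE.
3. At $\sigma=1$, for infinitely many $N$, the oracle can converge at a polynomial rate on a family where no estimator is uniformly consistent.

Thus spread one is the exact threshold for learning a sufficiently accurate kernel, uniformly in $N$ (Corollary 1). The obstruction at the threshold is not a shortage of data, since the oracle succeeds there. Rather, one realization can have two explanations, in which the signal of each is the noise of the other.

The two explanations may together occupy $2\sigma N$ lags. An uncertainty argument of Donoho–Stark type [7] therefore stops at $\sigma=1/2$, as happens in the identification of operators with unknown support [8]. To reach $\sigma<1$, we prove an inverse uncertainty principle and combine it with the positive semidefiniteness of the correlation matrix.

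Section II fixes the setting. Sections III and IV introduce the two estimators, and Section V proves their MSE bounds. Section VI obtains lower bounds from two families of processes. Longer derivations are placed in the appendices.

*Notation.* We write $L=\ln N$ and $e(s)=e^{j2\pi s/N}$. For lags $\lambda=(m,l)$ and $\mu=(m',l')$ in $\mathbb Z_N^2$, let $[\lambda,\mu]=lm'-ml'$. For a function of the lag,
$$\langle f\rangle=\frac1N\sum_{\lambda\in\mathbb Z_N^2} f[\lambda],\qquad \|f\|^2=\langle|f|^2\rangle .$$
The unnormalized Euclidean, Frobenius, and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$. The indicator of a set $\mathcal A$ is $I_{\mathcal A}$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Throughout, $N$ is sufficiently large.

## II. EAF, RS, and the Oracle Kernel

### A. Signal and Noise in the AF

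We observe one realization $\mathbf x\sim\mathcal{CN}(0,\mathbf\Gamma)$, indexed by $\mathbb Z_N$. The matrix $\mathbf\Gamma\neq0$ is positive semidefinite, and $t=\|\mathbf\Gamma\|_{\rm op}$. The unitary TF shifts $(\mathbf J_\lambda\mathbf x)[n]=e(ln)\,x[n-m]$ satisfy
$$\mathbf J_\lambda\mathbf J_\mu=e(-ml')\,\mathbf J_{\lambda+\mu},\qquad \mathbf J_\lambda\mathbf J_\mu\mathbf J_\lambda^H=e([\lambda,\mu])\,\mathbf J_\mu .\tag{1}$$
The matrices $N^{-1/2}\mathbf J_\lambda$ form an orthonormal basis. Hence the spreading function $S_{\mathbf H}[\lambda]=\operatorname{tr}(\mathbf J_\lambda^H\mathbf H)$ obeys $\operatorname{tr}(\mathbf H\mathbf G^H)=\langle S_{\mathbf H}S_{\mathbf G}^*\rangle$.

The AF and the EAF are $A=S_{\mathbf x\mathbf x^H}$ and $\bar A=S_{\mathbf\Gamma}$. The RS is $\bar R[n,k]=N^{-1}\sum_{m,l}\bar A[m,l]\,e(nl-km)$. Since this transform is unitary, we describe an RS estimator $\hat R$ by the corresponding EAF estimator $\hat A$ and define its MSE as
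$$\varepsilon=\frac1N\sum_{n,k}\mathrm E\big|\hat R[n,k]-\bar R[n,k]\big|^2=\mathrm E\|\hat A-\bar A\|^2 .$$
The normalized MSE (NMSE) is $\varepsilon/\|\mathbf\Gamma\|_F^2$.

We use the symplectic DFT and its cosine version,
$$\mathcal Ff[\lambda]=\big\langle f\,e([\lambda,\cdot\,])\big\rangle,\qquad \mathcal F_cf[\lambda]=\big\langle f\cos(2\pi[\lambda,\cdot\,]/N)\big\rangle .$$
The first is unitary. The second is a self-adjoint contraction, and $|\mathcal F_cf|\le\langle|f|\rangle$ at every lag.

Put
$$Z=A-\bar A,\qquad w=|A|^2,\qquad a=|\bar A|^2,\qquad v=\mathrm E|Z|^2 .$$
For $\mathbf g\sim\mathcal{CN}(0,\mathbf I)$, the form $\mathbf g^H\mathbf M\mathbf g$ has variance $\|\mathbf M\|_F^2$. With (1), this gives the known duality (cf. [1], [4])
$$v[\lambda]=\|\mathbf\Gamma^{1/2}\mathbf J_\lambda^H\mathbf\Gamma^{1/2}\|_F^2=\operatorname{tr}(\mathbf J_\lambda\mathbf\Gamma\mathbf J_\lambda^H\mathbf\Gamma)=\mathcal Fa[\lambda]=\mathcal F_ca[\lambda].\tag{2}$$
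In particular, $0\le v\le v[0]=\|\mathbf\Gamma\|_F^2$.

### B. The Oracle

A deterministic kernel $\phi$ gives the estimator $\phi A$. The *oracle MSE at spread $\sigma$* is
$$\varepsilon^*(\sigma)=\min_{|\operatorname{supp}\phi|\le\sigma N}\big\langle|1-\phi|^2a+|\phi|^2v\big\rangle .$$
Both the support and the values of $\phi$ may depend on $\mathbf\Gamma$. On its support, the minimizer is the Sayeed–Jones kernel $a/(a+v)$.

The kernel $I_{\mathcal A}$ has MSE
$$\varepsilon(\mathcal A)=B^2+V,\qquad B^2=\langle aI_{\mathcal A^c}\rangle,\qquad V=\langle vI_{\mathcal A}\rangle .$$
Because $av/(a+v)\ge\frac12\min(a,v)$, there is a set $\mathcal A$ with
$$|\mathcal A|\le\sigma N,\qquad\varepsilon(\mathcal A)\le2\varepsilon^*(\sigma).\tag{3}$$

Our bounds also contain $t^2$. This is the largest variance of a single orthonormal coordinate of $\mathbf x\mathbf x^H$, so it corresponds to the one-coordinate remainder in [6]. For every $\mathcal A$,
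$$t^2\le\|\mathbf\Gamma\|_F\sqrt{2\varepsilon(\mathcal A)},\qquad t^2\le2\Big(B^2+\frac{|\mathcal A|}N\|\mathbf\Gamma\|_F^2\Big).\tag{4}$$
To see this, let $\mathbf u$ be a leading unit eigenvector. Then
$$t=\langle\bar A\,S^*_{\mathbf u\mathbf u^H}\rangle\le B+\|\mathbf\Gamma\|_F\,\|S_{\mathbf u\mathbf u^H}I_{\mathcal A}\|,$$
and $|S_{\mathbf u\mathbf u^H}|\le\min(1,\sqrt v/t)$ by (2). Both inequalities follow, using $t\le\|\mathbf\Gamma\|_F$ for the first.

For a rectangle, the expression in parentheses in (4) is the MSE bound for the basic estimator of [1]. Our benchmark is the exact oracle MSE, which for general supports can be smaller than that expression by a power of $N$ (Section VI-A).

## III. Basic Adaptive RS Estimator

Selecting lags requires the variance $v$. By (2), $v$ can be estimated once good lags have been selected. We alternate these two steps, in the manner of iterative hard thresholding [9].

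Let $\tau=C_0L$ and $S=\lfloor c_0N/L\rfloor$. Starting from $\mathcal B_0=\emptyset$, repeat the following $\lceil\log_2N\rceil$ times.

1. Compute $\hat v_i=\mathcal F_c(wI_{\mathcal B_i})$.
2. Let $\mathcal B_{i+1}$ contain the lags at which $w-\tau\hat v_i$ is positive. If there are more than $S$, keep the $S$ with the largest values.

The estimate is $\hat A=AI_{\mathcal B}$, where $\mathcal B$ is the last set. Each pass needs a 2D FFT and a sort, so the total cost is $O(N^2\ln^2N)$. The method uses the entire AF and retains at most $S$ of its values.

**Theorem 1.** *There are absolute constants $c_0,C_0,C,N_0$ such that, for $N\ge N_0$ and every $\mathbf\Gamma$, this estimator satisfies*
$$\varepsilon\le C\big(L\,\varepsilon^*(c_0/L)+L^2t^2\big).\tag{5}$$

## IV. Adaptive RS Estimator for Spreads Below One

The second estimator searches for the most accurate explanation of the data among those for which the data look typical.

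### A. Typical Realizations

For a pair $(\mathbf\Gamma,\mathcal A)$ with $|\mathcal A|\le N$, put
$$r=\varepsilon(\mathcal A)+t^2,\qquad \rho=\varepsilon(\mathcal A)+L^2t^2 .$$
Let $\mathcal P$ be the set of functions
$$p[\lambda]=\frac1k\sum_{i=1}^ks_i\cos(2\pi[\lambda,\mu_i]/N),\qquad k=\lceil L^{18}\rceil,$$
with $s_i\in\{-1,0,1\}$ and $\mu_i\in\mathbb Z_N^2$. For $p\in\mathcal P$ and an integer power of two $D\in[L^{50}t^2,N^3t^2]$, consider
$$\{\lambda:\ L^{-3}D\le v[\lambda]\le(p[\lambda]+3L^{-8})D\}.\tag{6}$$
If this set has more than $N$ elements, keep only the first $N$ in a fixed order. We call the result a *test set at level $D$*. Test sets depend on $\mathbf\Gamma$ but not on $\mathbf x$.

Fix a large absolute constant $C_1$. We call $\mathbf x$ *typical* for $(\mathbf\Gamma,\mathcal A)$ if it has the following properties.

- **(P1)** At every lag, $|Z|^2\le C_1\big(Lv+L^2\min(v,t^2)\big)$.
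- **(P2)** We have $\|ZI_{\mathcal A}\|^2\le C_1\rho$. At every lag, $|\mathcal F_c(wI_{\mathcal A})-v|\le C_1(\sqrt{\rho v}+\rho)$.
- **(P3)** For every $\theta\in[1/L,1]$, each test set contains at most $C_1\sqrt\theta\,N$ lags with $w\le\theta^2v$.
- **(P4)** For each test set $\mathcal T$ at level $D$, we have $|\mathcal F_c((|Z|^2-v)I_{\mathcal T})|\le D/L$ at every lag.

**Lemma 1.** *For each such pair, $\mathbf x\sim\mathcal{CN}(0,\mathbf\Gamma)$ is typical with probability at least $1-N^{-4}$.*

The proof is given in Appendix A.

### B. The Estimator

Fix $\sigma\in(0,1)$. For each set $\mathcal A'$ with $|\mathcal A'|\le\sigma N$, take the infimum of $r(\mathbf\Gamma',\mathcal A')$ over all $\mathbf\Gamma'\ne0$ for which $\mathbf x$ is typical for $(\mathbf\Gamma',\mathcal A')$. An empty infimum is $\infty$. Let $\hat{\mathcal A}$ be the first set minimizing this quantity, and put $\hat A=AI_{\hat{\mathcal A}}$. The strict sublevel sets of the infima are projections of Borel sets, so the rule is universally measurable.

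**Theorem 2.** *For each fixed $\sigma\in(0,1)$ there is a sequence $\eta_N\to0$ such that, for $N\ge N_0(\sigma)$ and every $\mathbf\Gamma$, this estimator satisfies*
$$\varepsilon\le CL^{50}\big(\varepsilon^*(\sigma)+t^2\big)+\eta_N\|\mathbf\Gamma\|_F^2 .\tag{7}$$
*If $\sigma<1/2$, the bound holds with $\eta_N=0$.*

The exponent $50$ has not been optimized.

**Corollary 1 (Threshold).** *Fix $\sigma>0$ and a sequence $\beta_N$ with $3N^{-1/2}\le\beta_N=o(L^{-100})$. Consider all $\mathbf\Gamma\neq0$ with $\varepsilon^*(\sigma)\le\beta_N\|\mathbf\Gamma\|_F^2$. The minimax NMSE over this class tends to zero as $N\to\infty$ if and only if $\sigma<1$. For $\sigma\ge1$, it is at least $1/2-o(1)$ along $N=d(d+1)$.*

Sufficiency follows from (7), because (3) and (4) give $t^2\le2\sqrt{\beta_N}\,\|\mathbf\Gamma\|_F^2$. Necessity follows from Theorem 3 below.

## V. MSE Bounds

Let $\mathcal A$ satisfy (3) for the spread under consideration. For a data-dependent set $\mathcal B$, write
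$$\Delta(\mathcal A,\mathcal B)=\langle wI_{\mathcal A\triangle\mathcal B}\rangle,$$
where $\triangle$ denotes symmetric difference. If $\mathbf x$ is typical for $(\mathbf\Gamma,\mathcal A)$, then (P2) gives
$$\|AI_{\mathcal B}-\bar A\|^2\le2\Delta(\mathcal A,\mathcal B)+C\rho .\tag{8}$$
For every $\mathbf x$, the left side is at most $2\|\mathbf x\|_2^4+2Nt^2$, whose root mean square is at most $CN^2t^2$. By Lemma 1 and the Cauchy–Schwarz inequality, atypical realizations contribute at most $Ct^2$ to the MSE. It remains to bound $\Delta$ for typical $\mathbf x$.

### A. Bound for the Basic Estimator

Take $C_0=8C_1$ and $c_0=1/(4C_0)$, so that $2\tau S/N\le1/2$. Let $\Delta_i=\Delta(\mathcal A,\mathcal B_i)$. Since $|\hat v_i-\mathcal F_c(wI_{\mathcal A})|\le\Delta_i$, (P2) yields
$$|\hat v_i-v|\le v/2+C\rho+\Delta_i .\tag{9}$$
The set $\mathcal B_{i+1}$ maximizes $\langle(w-\tau\hat v_i)I_{\mathcal B}\rangle$ subject to $|\mathcal B|\le S$. Comparing it with $\mathcal A$ gives
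$$\Delta_{i+1}\le\tau\langle\hat v_iI_{\mathcal A\setminus\mathcal B_{i+1}}\rangle+\langle(2w-\tau\hat v_i)I_{\mathcal B_{i+1}\setminus\mathcal A}\rangle .$$
By (P1), $2w\le4a+\tau v/2+4C_1L^2t^2$. By (9), the term $\tau v/2$ is cancelled in the second sum. Each sum has at most $S$ terms, so
$$\begin{aligned}\Delta_{i+1}&\le\tfrac32\tau V+4B^2+\frac SN\big[4C_1L^2t^2+2\tau(C\rho+\Delta_i)\big]\\&\le\tfrac12\Delta_i+C(B^2+LV+L^2t^2).\end{aligned}$$
Initially, $\Delta_0\le2Nt^2+C\rho$. After $\lceil\log_2N\rceil$ passes, we therefore have $\Delta_i\le C(B^2+LV+L^2t^2)$. Together with (3) and (8), this proves Theorem 1. ∎

### B. Comparing Two Explanations

Theorem 2 rests on the following deterministic statement.

**Lemma 2.** *Fix $\sigma<1$ and $\eta>0$, and let $N\ge N_0(\sigma,\eta)$. If $\mathbf x$ is typical for both $(\mathbf\Gamma_1,\mathcal A_1)$ and $(\mathbf\Gamma_2,\mathcal A_2)$, with $|\mathcal A_i|\le\sigma N$, then*
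$$\Delta(\mathcal A_1,\mathcal A_2)\le\max\big\{L^{50}r_1,\ L^{50}r_2,\ \eta\|\mathbf\Gamma_1\|_F^2\big\}.$$
*If $\sigma<1/2$, one may take $\eta=0$.*

To deduce Theorem 2, let the first pair be the true pair $(\mathbf\Gamma,\mathcal A)$. If $\mathbf x$ is typical for it, the definition of $\hat{\mathcal A}$ provides a second pair $(\mathbf\Gamma_2,\hat{\mathcal A})$ with $r_2\le2r_1$. Apply Lemma 2 and (8), letting $\eta$ decrease to zero sufficiently slowly with $N$.

We prove Lemma 2 by contradiction. Suppose that it fails along a sequence $N\to\infty$. Subscripts $1,2$ refer to the two pairs, and pointwise $o(1)$ terms are uniform in the lag. Write $\Delta=\Delta(\mathcal A_1,\mathcal A_2)$, and let $D$ be the power of two in $[\Delta,2\Delta)$.

By (P1), $\Delta\le\langle w\rangle=\|\mathbf x\|_2^4=w[0]\le N^3t_i^2/2$. Thus $D$ is an admissible level for both pairs. Typicality is preserved when $\mathbf x$ is multiplied by $D^{-1/4}$ and $\mathbf\Gamma_i$ by $D^{-1/2}$. We may therefore assume
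$$D=1,\qquad\tfrac12<\Delta\le1,\qquad r_1,r_2\le L^{-50}.$$

*1) Lags at which only one explanation has noise.* Let $q=\mathcal F_c(wI_{\mathcal A_2}-wI_{\mathcal A_1})$, so that $|q|\le\Delta$. Since $\rho_i\le L^{-48}$, (P2) gives
$$|v_2-v_1-q|\le CL^{-24}(v_1+v_2+1).\tag{10}$$
In particular, $v_2\le2v_1+2$ and $v_1\le2v_2+2$.

Because $\Delta\le1$, the function $q$ is the expectation of a random function $s\cos(2\pi[\,\cdot\,,\mu]/N)$ with $s\in\{-1,0,1\}$. Following Maurey's sampling method, average $\lceil L^{18}\rceil$ independent copies. By Hoeffding's inequality, the error exceeds $L^{-8}$ somewhere with probability at most $2N^2e^{-L^2/2}<1$. Hence some $p\in\mathcal P$ satisfies $|p-q|\le L^{-8}$. Define
$$\mathcal T_1=\{L^{-3}\le v_2\le p+3L^{-8}\},\qquad\mathcal T_2=\{L^{-3}\le v_1\le-p+3L^{-8}\}.$$
These sets have the form (6) for $\mathbf\Gamma_2$ and $\mathbf\Gamma_1$, respectively. From (10),
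$$\{v_2\ge L^{-3},\ v_1\le L^{-8}\}\subseteq\mathcal T_1\subseteq\{v_1\le5L^{-8}\}.\tag{11}$$
The same holds with the indices exchanged. In particular, $\mathcal T_1$ and $\mathcal T_2$ are disjoint.

*2) Size of these sets.* On $\mathcal T_1$, (P1) and (11) give
$$|Z_1|^2\le CL^{-6}.\tag{12}$$
Apply (P3) for the second pair, with $\theta=1/L$, to the test set obtained from $\mathcal T_1$. All but $o(N)$ of its lags have $w>L^{-5}$, and hence $a_1\ge L^{-5}/4$ by (12). At most $4L^5Nr_1=o(N)$ such lags lie outside $\mathcal A_1$. The test set thus has at most $(\sigma+o(1))N<N$ elements, so no truncation has occurred. By symmetry,
$$|\mathcal T_1|,\ |\mathcal T_2|\le(\sigma+o(1))N .\tag{13}$$

*3) These sets carry the disagreement.* We claim that
$$\|AI_{\mathcal A_1\setminus\mathcal A_2}-Z_2I_{\mathcal T_1}\|=o(1).\tag{14}$$
Replacing $A$ by $Z_2$ changes this norm by at most $\sqrt{r_2}$. It then suffices to bound the contribution of $|Z_2|^2$ from the symmetric difference of $\mathcal A_1\setminus\mathcal A_2$ and $\mathcal T_1$. By (11), four cases cover this set.

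- Lags in $\mathcal A_1$ with $v_2<L^{-3}$ contribute at most $C/L$, by (P1).
- Lags in $\mathcal A_1$ with $v_1>L^{-8}$ have $v_2\le4L^8v_1$. They contribute at most $CL^{10}r_1$, by (P1).
- Lags in $\mathcal T_1\cap\mathcal A_2$ contribute at most $C\rho_2$, by (P2).
- On $\mathcal T_1\setminus(\mathcal A_1\cup\mathcal A_2)$, write $Z_2=\bar A_1-\bar A_2+Z_1$. By (12) and (13), the contribution is at most $C(r_1+r_2+L^{-6})$.

This proves (14). Since $\|AI_{\mathcal A_1\setminus\mathcal A_2}\|\le1$, the Cauchy–Schwarz inequality and (P4) now give
$$\mathcal F_c(wI_{\mathcal A_1\setminus\mathcal A_2})=\mathcal F_c(v_2I_{\mathcal T_1})+o(1),\tag{15}$$
and likewise with the indices exchanged.

*4) An approximate eigenfunction.* Put $\mathcal T=\mathcal T_1\cup\mathcal T_2$ and $h=v_2I_{\mathcal T_1}-v_1I_{\mathcal T_2}$. Adding the two versions of (15) at the origin, subtracting them at every lag, and using (10) and (11), we obtain
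$$\langle|h|\rangle=\Delta+o(1),\qquad\mathcal F_ch=-q+o(1),\qquad h=q+o(1)\ \text{ on }\mathcal T .\tag{16}$$
Since $|q|\le\Delta$, (13) and (16) imply $\Delta\le2\sigma\Delta+o(1)$. For $\sigma<1/2$, this is the desired contradiction.

### C. From Spread One Half to Spread One

We now use the assumption $\Delta>\eta\|\mathbf\Gamma_1\|_F^2$. It gives $v_1,v_2\le K$, where $K=2/\eta+2$. The rest of the argument is symmetric in the two pairs. Constants in this subsection may depend on $\sigma$, $\eta$, and the chosen sequence, but not on $N$.

The matrix of $I_{\mathcal T}\mathcal F_cI_{\mathcal T}$ has entries of modulus at most $1/N$, so its norm is at most $|\mathcal T|/N$. The next lemma, proved in Appendix B, shows that exceeding half of this bound forces $\mathcal T$ to carry a fixed fraction of the energy of a cross-ambiguity function.

**Lemma 3 (Inverse uncertainty principle).** *Fix $\gamma>0$. Along a sequence $N\to\infty$, let $\mathcal T\subseteq\mathbb Z_N^2$ satisfy $|\mathcal T|\le2N$ and*
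$$\|I_{\mathcal T}\mathcal F_cI_{\mathcal T}\|_{\rm op}\ge\frac{|\mathcal T|}{2N}+\gamma .$$
*Then there is $c>0$ such that, along a subsequence, some unit vectors $\mathbf y,\mathbf z\in\mathbb C^N$ satisfy $|\mathbf y^H\mathbf J_\lambda\mathbf z|\ge c$ for at least $cN$ lags $\lambda\in\mathcal T$.*

The following lemma, proved in Appendix C, limits the signal-to-noise ratio seen through a matrix of low rank.

**Lemma 4.** *For every correlation matrix $\mathbf\Gamma$ and every $\mathbf H$ of rank at most $k$,*
$$\langle|S_{\mathbf H}|^2a\rangle\le k\,\langle|S_{\mathbf H}|^2v\rangle .$$

*1) Applying Lemma 3.* By (13) and (16),
$$\|h\|^2\ge\tfrac18-o(1),\qquad\langle h\,\mathcal F_ch\rangle=-\|h\|^2+o(1).$$
For $\kappa>0$, let $\mathcal T^\kappa=\{|h|\ge\kappa\}$. Restricting $h$ to $\mathcal T^\kappa$ changes it by at most $\sqrt2\,\kappa$ in norm. Hence
$$\|I_{\mathcal T^\kappa}\mathcal F_cI_{\mathcal T^\kappa}\|_{\rm op}\ge1-C\kappa-o(1),\qquad\frac{|\mathcal T^\kappa|}{2N}\le\sigma+o(1).$$
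Since $\sigma<1$, Lemma 3 applies for a small fixed $\kappa$. After passing to a subsequence and possibly exchanging the pairs, we obtain unit vectors $\mathbf y,\mathbf z$ and a set $\mathcal U\subseteq\mathcal T_1$ with $|\mathcal U|\ge cN$, on which $v_2\ge\kappa$ and $|S_{\mathbf y\mathbf z^H}|\ge c$.

*2) A matrix that sees signal but no noise.* Let $\psi=v_2(v_2-v_1)$, and define $\mathbf H$ by $S_{\mathbf H}=\psi\,S_{\mathbf y\mathbf z^H}$. By (2), $\psi$ is a linear combination of characters whose coefficients have absolute sum at most $2K^2$. By (1), multiplying a spreading function by a character conjugates the matrix by a TF shift. Therefore the singular values $s_1\ge s_2\ge\cdots$ of $\mathbf H$ satisfy
$$\sum_is_i\le2K^2.\tag{17}$$

Since $\mathcal F_c$ is a contraction and $\mathcal F_ch=-h+o(1)$ on $\mathcal T$, we have $\|I_{\mathcal T^c}\mathcal F_ch\|=o(1)$. By (10) and (16), it follows that $v_2-v_1=o(1)$ on $\mathcal T^c$, except at $o(N)$ lags. On $\mathcal T$, we have $v_1v_2=o(1)$ by (11). Thus $\psi^2v_1$ is bounded everywhere and is $o(1)$ outside a set of $o(N)$ lags. As $|S_{\mathbf y\mathbf z^H}|\le1$ and $\|S_{\mathbf y\mathbf z^H}\|=1$,
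$$\langle|S_{\mathbf H}|^2v_1\rangle=o(1).\tag{18}$$

On $\mathcal U$, we have $\psi\ge\kappa^2/2$. By (P3) with a small fixed $\theta$, at least half of $\mathcal U$ has $w>\theta^2\kappa$. At those lags, (12) gives $a_1\ge\theta^2\kappa/4$. Consequently, for some $c_*>0$,
$$\langle|S_{\mathbf H}|^2\min(a_1,1)\rangle\ge c_* .\tag{19}$$

*3) Contradiction.* Let $\mathbf H_k$ be a best rank-$k$ approximation of $\mathbf H$, and let $b_k=\|\mathbf H-\mathbf H_k\|_F^2$. By (17),
$$\sum_{k\ge1}b_k\le\sum_iis_i^2\le\Big(\sum_is_i\Big)^2\le4K^4.$$
For any fixed $k_0\ge2$, some $k\le k_0$ therefore has $kb_k\le4K^4/\ln k_0$. Using (19), Lemma 4, and (18) in turn,
$$\begin{aligned}c_*&\le2\langle|S_{\mathbf H_k}|^2a_1\rangle+2b_k\le2k\langle|S_{\mathbf H_k}|^2v_1\rangle+2b_k\\&\le4k\langle|S_{\mathbf H}|^2v_1\rangle+(4kK+2)b_k\le o(1)+\frac{4K^4(4K+2)}{\ln k_0}.\end{aligned}$$
This is impossible for large $k_0$. Lemma 2 and Theorem 2 are proved. ∎

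## VI. Lower Bounds from Two Example Families

### A. Multicarrier Processes with an Unknown Pulse

**Theorem 3.** *Let $N=d(d+1)$. There is a family of correlation matrices satisfying*
$$\varepsilon^*(1)\le3N^{-1/2}\|\mathbf\Gamma\|_F^2,\qquad t^2\le2N^{-1/2}\|\mathbf\Gamma\|_F^2,$$
*on which every estimator has worst-case NMSE at least $1/2-o(1)$ as $d\to\infty$.*

*Proof.* First let $N=d_1d_2$ with $d_1,d_2$ coprime. The Chinese remainder theorem identifies $\mathbb C^N$ with $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$. The $d_1^2$ shifts with lags in $\mathcal H_1=(d_2\mathbb Z_N)^2$ act only on the first factor, and they span all matrices $\mathbf H\otimes\mathbf I$. Similarly, the $d_2^2$ shifts with lags in $\mathcal H_2=(d_1\mathbb Z_N)^2$ span all matrices $\mathbf I\otimes\mathbf H$.

For unit vectors $\mathbf u\in\mathbb C^{d_1}$ and $\mathbf u'\in\mathbb C^{d_2}$, define
$$\mathbf\Gamma_1(\mathbf u)=\mathbf u\mathbf u^H\otimes\mathbf I/d_2,\qquad\mathbf\Gamma_2(\mathbf u')=(\mathbf I/d_1)\otimes\mathbf u'\mathbf u'^H .$$
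The first describes a multicarrier signal $\sum_{\lambda\in\mathcal H_2}s_\lambda\mathbf J_\lambda(\mathbf u\otimes\mathbf u_0)$ with i.i.d. Gaussian symbols $s_\lambda$ and any fixed unit vector $\mathbf u_0$. The second describes such a signal on the lattice $\mathcal H_1$.

Under $\mathbf\Gamma_1(\mathbf u)$, we can write $\mathbf x=\sqrt{\xi_1}\,\mathbf u\otimes\mathbf u'$. Here $\mathbf u'$ is uniform on the unit sphere, and $\xi_1$ is an independent gamma variable with shape $d_2$ and mean one. The kernel $I_{\mathcal H_1}$ projects $\mathbf x\mathbf x^H$ onto the matrices $\mathbf H\otimes\mathbf I$ and returns $\xi_1\mathbf\Gamma_1$. Its NMSE is therefore $1/d_2$, smaller than its spread $d_1/d_2$ by the factor $d_1$. Symmetrically, under $\mathbf\Gamma_2$, the kernel $I_{\mathcal H_2}$ has NMSE $1/d_1$.

Now take $d_1=d$ and $d_2=d+1$. Then $|\mathcal H_1|<N$ and $|\mathcal H_2|=N+d_2$. Removing from $\mathcal H_2$ the $d_2$ lags with the smallest $a$ adds at most $1/d_2$ to the NMSE. Both types of process thus satisfy $\varepsilon^*(1)\le(2/d)\|\mathbf\Gamma\|_F^2$. They also satisfy $t^2\le\|\mathbf\Gamma\|_F^2/d$, which proves the stated upper bounds.

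Draw $\mathbf u,\mathbf u'$ independently and uniformly, and put $\mathbf x_i=\sqrt{\xi_i}\,\mathbf u\otimes\mathbf u'$. Here $\xi_1,\xi_2$ are independent of the vectors and are gamma distributed with mean one and shapes $d+1$ and $d$. Given $\mathbf u$, the vector $\mathbf x_1$ has law $\mathcal{CN}(0,\mathbf\Gamma_1(\mathbf u))$. Given $\mathbf u'$, the vector $\mathbf x_2$ has law $\mathcal{CN}(0,\mathbf\Gamma_2(\mathbf u'))$.

By Stirling's formula, the densities of $\sqrt d(\xi_i-1)$ both converge to the standard normal density. By Scheffé's lemma, we may couple them so that $\mathbf x_1=\mathbf x_2$ with probability $1-o(1)$. On this event, an estimator returns the same answer in both cases, with a common random seed if it is randomized. Its two squared errors then sum to at least
$$\tfrac12\|\mathbf\Gamma_1-\mathbf\Gamma_2\|_F^2=\frac{2d-1}{2d(d+1)}=\frac{1-o(1)}d .$$
Since $\|\mathbf\Gamma_i\|_F^2\le1/d$, one of the two average NMSEs is at least $1/2-o(1)$. ∎

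### B. Modulated White Noise

**Theorem 4.** *For all large $N$ and every estimator, there is a $\mathbf\Gamma$ with*
$$\varepsilon\ge c\big(L\,\varepsilon^*(c_0/L)+L^2t^2\big).$$

*Proof.* We use the standard sparse packing argument [10, Ch. 2]. Let $k=\lfloor N^{1/4}\rfloor$ and $\alpha^2=c_1L$. For each $k$-element set $\mathcal S\subseteq\{1,\dots,\lfloor(N-1)/2\rfloor\}$, put
$$\mathbf\Gamma_{\mathcal S}=\mathbf I+\frac\alpha{\sqrt N}\sum_{l\in\mathcal S}\big(\mathbf J_{(0,l)}+\mathbf J_{(0,-l)}\big).$$
Then $\|\mathbf\Gamma_{\mathcal S}-\mathbf I\|_{\rm op}\le1/2$. The Kullback–Leibler divergence from white noise is therefore at most $\|\mathbf\Gamma_{\mathcal S}-\mathbf I\|_F^2=2k\alpha^2$.

Greedy selection gives $\exp(ckL)$ sets whose pairwise intersections have at most $k/2$ elements. The corresponding matrices have squared distances at least $2k\alpha^2$. For small $c_1$, Fano's inequality gives $\varepsilon\ge ckL$ for some member. Each member has $t\le3/2$ and an EAF supported on $2k+1$ lags, so that $\varepsilon^*(c_0/L)\le Ck$. Since $k\ge L$, the claim follows. ∎

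## VII. Conclusion

For Gaussian processes, the optimal kernel of sufficiently small spread can be imitated from one realization by a short sequence of FFTs, with the logarithmic losses in (5). If computation is unrestricted and the oracle NMSE is $o((\ln N)^{-100})$, uniform consistency extends to every fixed spread below one. At spread one, two kinds of multicarrier process make it impossible.

Several questions remain open. We have not shown that the term $\eta_N\|\mathbf\Gamma\|_F^2$ can be removed for $1/2\le\sigma<1$, and our proof gives no rate for $\eta_N$. The fast estimator is analyzed only up to spread $c_0/\ln N$, and its constants have not been tuned for practical signal lengths. The converse uses lattice supports and lengths $N=d(d+1)$, so it does not determine the threshold along other sequences of lengths, such as the primes.

## Appendix A: Probability of Typical Realizations

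Write $\mathbf x=\mathbf\Gamma^{1/2}\mathbf g$, so that $A[\lambda]=\mathbf g^H\mathbf M_\lambda\mathbf g$ with $\mathbf M_\lambda=\mathbf\Gamma^{1/2}\mathbf J_\lambda^H\mathbf\Gamma^{1/2}$. We use four standard facts.

- *Bernstein's inequality.* For any $\mathbf M$, with probability at least $1-4e^{-u}$,
$$|\mathbf g^H\mathbf M\mathbf g-\operatorname{tr}\mathbf M|\le C\big(\sqrt u\,\|\mathbf M\|_F+u\|\mathbf M\|_{\rm op}\big).\tag{20}$$
This follows by diagonalizing the Hermitian and skew-Hermitian parts of $\mathbf M$.
- *Gaussian moment inequality* [11]. For a locally Lipschitz real function $G$ of $\mathbf g$ and $u\ge2$, we have $(\mathrm E|G-\mathrm EG|^u)^{1/u}\le C\sqrt u\,(\mathrm E\|\nabla G\|_2^u)^{1/u}$.
- *Gaussian matrices* [12]. Let $\mathbf Y$ be a centered $n_1\times n_2$ matrix with jointly Gaussian entries. If $\mathrm E\mathbf Y\mathbf Y^H$ and $\mathrm E\mathbf Y^H\mathbf Y$ have norms at most $b^2$, then $\mathrm P(\|\mathbf Y\|_{\rm op}\ge s)\le(n_1+n_2)e^{-s^2/(2b^2)}$.
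- *Anticoncentration* [13]. A nonzero real polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathrm P\big(|P|\le\theta(\mathrm EP^2)^{1/2}\big)\le C\sqrt\theta$.

*1) Concentration on at most $N$ lags.* Let $|\mathcal T|\le N$, and let $G$ be a real function of $AI_{\mathcal T}$ that is 1-Lipschitz for $\|\cdot\|$. We show that, for $u\ge L$,
$$\mathrm P(|G-\mathrm EG|>Cut)\le e^{-u},\qquad\operatorname{var}G\le CL^2t^2.\tag{21}$$
Let $\mathbf Y$ and $\mathbf Y'$ have columns $\mathbf M_\lambda\mathbf g/\sqrt N$ and $\mathbf M_\lambda^H\mathbf g/\sqrt N$, for $\lambda\in\mathcal T$. Differentiation with respect to $\mathbf g$ gives $\|\nabla G\|_2\le\|\mathbf Y\|_{\rm op}+\|\mathbf Y'\|_{\rm op}$ almost everywhere. Moreover,
$$\mathrm E\mathbf Y\mathbf Y^H=\frac1N\sum_{\lambda\in\mathcal T}\mathbf M_\lambda\mathbf M_\lambda^H\preceq t^2\mathbf I,\qquad\mathrm E\|\mathbf Y\mathbf c\|_2^2=\frac1N\Big\|\sum_\lambda c_\lambda\mathbf M_\lambda\Big\|_F^2\le t^2\|\mathbf c\|_2^2 .$$
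The same bounds hold for $\mathbf Y'$. The matrix inequality thus gives $(\mathrm E\|\nabla G\|_2^u)^{1/u}\le Ct\sqrt u$ for $u\ge L$. Hence $(\mathrm E|G-\mathrm EG|^u)^{1/u}\le Cut$, which implies (21).

*2) Properties (P1) and (P2).* Since $\|\mathbf M_\lambda\|_{\rm op}^2\le\min(v[\lambda],t^2)$, (P1) follows from (20) with $u=8L$ and a union bound. Applying (21) to $G=\|ZI_{\mathcal A}\|$, for which $\mathrm EG^2=V$, gives the first part of (P2).

For the second part, apply $\mathcal F_c$ to
$$wI_{\mathcal A}-a=-aI_{\mathcal A^c}+|Z|^2I_{\mathcal A}+2\operatorname{Re}(\bar AZ^*)-2\operatorname{Re}(\bar AZ^*)I_{\mathcal A^c}.$$
The first two terms contribute at most $C\rho$ in modulus. At lag $\lambda$, the third gives
$$\sum_\pm\operatorname{tr}\big(\mathbf J_{\pm\lambda}\mathbf\Gamma\mathbf J_{\pm\lambda}^H(\mathbf x\mathbf x^H-\mathbf\Gamma)\big).$$
Each summand is a centered quadratic form in $\mathbf g$ whose matrix is positive semidefinite, with trace $v[\lambda]$ and spectral norm at most $t^2$. By (20), it is bounded by $C(t\sqrt{Lv[\lambda]}+Lt^2)$.

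The fourth term gives $2\operatorname{Re}\operatorname{tr}(\mathbf H(\mathbf x\mathbf x^H-\mathbf\Gamma))$ for a deterministic $\mathbf H$ with $\|\mathbf H\|_F\le B$. By (20), it is bounded by $CLtB\le C\rho$. A union bound over $\lambda$, again with $u=8L$, proves (P2).

*3) Property (P3).* Let $\mathcal T$ be a test set at level $D$, so that $t\le L^{-25}\sqrt D$. We use (21) with $u=L^{20}$, which permits deviations of at most $CL^{-5}\sqrt D$.

By monotonicity, it suffices to treat powers of two $\theta\in[1/L,1]$. The function
$$G=\Big\|\sqrt{L^{-3}D/v}\;\big(2\theta\sqrt v-|A|\big)_+I_{\mathcal T}\Big\|$$
is 1-Lipschitz. At each lag, either the real or the imaginary part of $A$ has second moment at least $v/2$. Anticoncentration therefore gives $\mathrm EG^2\le C\theta^{5/2}L^{-3}D$. By (21), $G^2$ obeys a bound of the same form outside an event of probability $e^{-u}$. Every lag of $\mathcal T$ with $w\le\theta^2v$ contributes at least $\theta^2L^{-3}D/N$ to $G^2$. This proves the required count.

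*4) Property (P4).* Let $\omega_\mu=\frac12\big(1+\cos(2\pi[\mu,\cdot\,]/N)\big)$ and $G=\|\sqrt{\omega_\mu}\,ZI_{\mathcal T}\|$. Then $\mathrm EG^2=\langle\omega_\mu vI_{\mathcal T}\rangle\le2D$. Both parts of (21), with $u=L^{20}$, give $|G^2-\mathrm EG^2|\le CL^{-5}D$. The identity $\mathcal F_cf[\mu]=2\langle\omega_\mu f\rangle-\langle\omega_0f\rangle$ now yields (P4).

Steps 3 and 4 involve at most $\exp(CL^{19})$ choices of $D,p,\theta,\mu$, each with failure probability at most $\exp(-L^{20})$. The total failure probability in all steps is below $N^{-4}$. ∎

## Appendix B: The Inverse Uncertainty Principle

We prove Lemma 3. Constants may depend on $\gamma$ and the sequence, but not on $N$. Two published tools are needed.

- *Graphon compactness* [14]. Every sequence of symmetric kernels $[0,1]^2\to[-1,1]$ has a subsequence that, after measure-preserving rearrangements, converges to such a kernel in the cut norm $\sup_{E,E'}|\int_{E\times E'}\cdot\,|$.
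- *The Balog–Szemerédi–Gowers theorem with the Plünnecke–Ruzsa inequalities* [15]. Let the additive energy of a finite subset $\mathcal U$ of an abelian group be the number of solutions of $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ in $\mathcal U$. If it is at least $c|\mathcal U|^3$, then some $\mathcal U_1\subseteq\mathcal U$ with $|\mathcal U_1|\ge c'|\mathcal U|$ satisfies $|\mathcal U_1+\mathcal U_1|,\ |\mathcal U_1-\mathcal U_1-\mathcal U_1|\le C'|\mathcal U|$. The constants $c',C'$ depend only on $c$.

*1) A large triangle sum.* The hypothesis implies $|\mathcal T|\ge2\gamma N$. View $\cos(2\pi[\lambda,\mu]/N)$, for $\lambda,\mu\in\mathcal T$, as a step kernel on $[0,1]^2$. Its operator norm is at least $(1+\gamma)/2$. Pass to a cut-norm limit $Q$.

For uniformly bounded symmetric kernels, the fourth power of the operator norm is at most the four-cycle integral, which is at most a constant times the cut norm. The convergence therefore holds in operator norm, and $\|Q\|_{\rm op}>1/2$.

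We use the spectral form of Mantel's triangle theorem, which goes back to Nosal. Suppose that $Q(x,y)Q(y,z)Q(z,x)=0$ almost everywhere. Let $G=I_{\{Q\ne0\}}$ and $d(x)=\int G(x,y)\,dy$. Then $d(x)+d(y)\le1$ for almost every pair with $G(x,y)=1$. The row integrals of the operator square of $G$ are thus at most $d(x)(1-d(x))\le1/4$. Schur's test gives $\|Q\|_{\rm op}\le\|G\|_{\rm op}\le1/2$, a contradiction.

The triple product therefore has nonzero integral over some product of three measurable sets. Such integrals are continuous in the cut norm. Returning to the step kernels and expanding the cosines, we obtain functions $0\le g_i\le1$ with
$$\Big|\sum_{\lambda,\mu,\nu}g_1[\lambda]g_2[\mu]g_3[\nu]\;e\big([\lambda,\mu]+[\mu,\nu]+[\nu,\lambda]\big)\Big|\ge cN^3.\tag{22}$$
Indeed, each of the eight sign patterns reduces to this one by complex conjugation and the substitutions $\mu\mapsto\pm\mu$, $\nu\mapsto\pm\nu$. Thus $g_1$ is supported on $\mathcal T$, and each of $g_2,g_3$ is supported on $\mathcal T$ or $-\mathcal T$.

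*2) Additive structure.* On $\ell^2(\mathbb Z_N^2)$, define the unitary operators $W_\lambda f[\mu]=e([\lambda,\mu])f[\mu-\lambda]$. They satisfy
$$W_\lambda W_{\lambda'}=e([\lambda,\lambda'])\,W_{\lambda+\lambda'}.\tag{23}$$
Let $f=\mathcal Fg_3$. Then $\|f\|_2,\|g_2\|_2\le\sqrt{2N}$, and (22) says that $|\sum_\lambda g_1[\lambda]\,g_2^HW_\lambda f|\ge cN^2$. Hence there are $c_2>0$ and $\mathcal U\subseteq\mathcal T$, with $|\mathcal U|\ge cN$, such that
$$|g_2^HW_\lambda f|\ge c_2N\qquad(\lambda\in\mathcal U).$$
Write $E(\cdot)$ for additive energy. Summing over $\mathcal U$ and applying the Cauchy–Schwarz inequality twice gives
$$cN^2\le\sum_\delta|f[\delta]|\sum_{\lambda\in\mathcal U}g_2[\lambda+\delta]\le\sqrt{2N}\,\big(E(\mathcal U)E(\mathcal T)\big)^{1/4}.$$
Since $E(\mathcal T)\le8N^3$, we get $E(\mathcal U)\ge cN^3$. Choose $\mathcal U_1\subseteq\mathcal U$ by the theorem quoted above.

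*3) A large, almost commuting set.* We adapt the sampling argument of Croot and Sisask [16]. Let $\mathcal W$ consist of the operators $W=e(s)W_\lambda$ with $s\in\mathbb Z_N$, $\lambda\in\mathcal U_1$, and $\operatorname{Re}g_2^HWf\ge c_2N/2$. For each $\lambda$, at least $N/4$ values of $s$ qualify. By (23), the product set satisfies
$$|\mathcal W\mathcal W|\le N|\mathcal U_1+\mathcal U_1|\le C_2|\mathcal W|.$$
The average $\zeta$ of the unit vectors $Wf/\|f\|_2$, $W\in\mathcal W$, has norm at least $c_3=c_2/4$.

Call a tuple $(W_1,\dots,W_k)\in\mathcal W^k$ good if the corresponding empirical average is within $\sqrt{2/k}$ of $\zeta$. The mean squared error of a random tuple is at most $1/k$, so at least half of the tuples are good.

Map each pair consisting of $P\in\mathcal W$ and a good tuple to $(PW_1,\dots,PW_k)\in(\mathcal W\mathcal W)^k$. Some fiber has at least $|\mathcal W|/(2C_2^k)$ elements, and their operators $P$ are distinct. For all these $P$, the vectors $P\zeta$ lie within $\sqrt{2/k}$ of one common vector.

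Fix $k$ with $8\sqrt{2/k}\le c_3/2$. The lags of these operators form a set $\mathcal U_2\subseteq\mathcal U_1$ of size at least $cN$. Choose $\lambda_0\in\mathcal U_2$ and put $\mathcal D=\mathcal U_2-\lambda_0$. For each $\delta\in\mathcal D$, a unimodular multiple of $W_\delta$ moves $\zeta$ by at most $2\sqrt{2/k}$. Applying two such operators in both orders and using (23), we find
$$|e(2[\delta,\delta'])-1|\le1/2\qquad(\delta,\delta'\in\mathcal D).\tag{24}$$

*4) Return to TF shifts.* At the cost of a factor $25$ in size, restrict $\mathcal D$ to a product of two intervals of length below $N/4$. The map $\delta\mapsto2\delta$ is then injective on both $\mathcal D$ and $\mathcal D+\mathcal D$.

The differences $\lambda-2\delta$, with $\lambda\in\mathcal U_1$ and $\delta\in\mathcal D$, lie in a translate of $\mathcal U_1-\mathcal U_1-\mathcal U_1$. They thus take at most $CN$ values. Hence, for some $\mu$, the set
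$$\mathcal D'=\{\delta\in\mathcal D:\mu+2\delta\in\mathcal U_1\}$$
has at least $cN$ elements.

For $\delta=(m,l)$, put $\mathbf V_\delta=e(-2ml)\mathbf J_{2\delta}$. By (1), $\mathbf V_\delta\mathbf V_{\delta'}=e(2[\delta,\delta'])\mathbf V_{\delta+\delta'}$. Let $\mathbf G=\sum_{\delta\in\mathcal D'}\mathbf V_\delta$. By (24),
$$\mathbf G^2=\sum_{\xi\in\mathcal D'+\mathcal D'}\alpha_\xi\mathbf V_\xi,\qquad\sum_\xi\operatorname{Re}\alpha_\xi\ge|\mathcal D'|^2/2.$$
There are at most $CN$ terms, and the matrices $\mathbf V_\xi$ are orthogonal with squared norm $N$. Thus $\|\mathbf G^2\|_F^2\ge cN^4$, whereas $\|\mathbf G\|_F^2\le2N^2$. It follows that $\|\mathbf G\|_{\rm op}\ge cN$.

Choose unit vectors with $|\mathbf y_0^H\mathbf G\mathbf z|\ge cN$. Then $|\mathbf y_0^H\mathbf J_{2\delta}\mathbf z|\ge c$ for at least $cN$ elements $\delta\in\mathcal D'$. With $\mathbf y=\mathbf J_\mu\mathbf y_0$, the same bound holds for $|\mathbf y^H\mathbf J_{\mu+2\delta}\mathbf z|$. The lags $\mu+2\delta$ are distinct and belong to $\mathcal T$. ∎

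## Appendix C: The Rank Inequality

We prove Lemma 4. Let $Y[\mu]=\mathbf x^H\mathbf J_\mu\mathbf H^H\mathbf J_\mu^H\mathbf x$. By (1), $Y[\mu]=\mathcal F(S_{\mathbf H}^*A)[-\mu]$. Parseval's identity gives
$$\langle|\mathrm EY|^2\rangle=\langle|S_{\mathbf H}|^2a\rangle,\qquad\langle\operatorname{var}Y\rangle=\langle|S_{\mathbf H}|^2v\rangle .$$
Each $Y[\mu]$ equals $\mathbf g^H\mathbf M\mathbf g$ for a matrix $\mathbf M$ of rank at most $k$. Hence
$$|\mathrm EY[\mu]|^2=|\operatorname{tr}\mathbf M|^2\le k\|\mathbf M\|_F^2=k\operatorname{var}Y[\mu].$$
Summing over $\mu$ proves the lemma. ∎

## References

[1] A. Jung, G. Tauböck, and F. Hlawatsch, "Compressive spectral estimation for nonstationary random processes," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1203.5475.

[2] A. M. Sayeed and D. L. Jones, "Optimal kernels for nonstationary spectral estimation," *IEEE Trans. Signal Process.*, vol. 43, 1995.

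[3] W. Kozek and K. Riedel, "Quadratic time-varying spectral estimation for underspread processes," in *Proc. IEEE Int. Symp. Time-Frequency and Time-Scale Analysis*, 1994; arXiv:1803.05582.

[4] H. Hindberg and S. C. Olhede, "Estimation of ambiguity functions with limited spread," *IEEE Trans. Signal Process.*, vol. 58, 2010; arXiv:0804.1038.

[5] S. C. Olhede, "Ambiguity sparse processes," arXiv:1103.3932, 2011.

[6] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[7] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[8] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

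[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[13] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[14] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.*, vol. 17, 2007.

[15] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[16] E. Croot and O. Sisask, "A probabilistic technique for finding almost-periods of convolutions," *Geom. Funct. Anal.*, vol. 20, 2010.
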